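# Groupwise Regret Is Computationally Harder than External Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An online predictor has low groupwise regret if, on each group $g$ in a family $G$, it competes with the best hypothesis for that group. Its regret should scale with the size $T_g$ of the group rather than with the horizon $T$. Acharya et al. (2024) reduced this goal to ordinary (external) regret minimization, at the cost of enumerating $G$. We determine what such reductions can achieve without enumeration.

If one-way functions exist, there is a family $G$ that can be learned in polynomial time with external regret $\tilde O(\sqrt{T\log|G|})$, yet every polynomial-time predictor suffers *linear* regret on a group of size about $\sqrt T$. This holds even for i.i.d. data and two constant hypotheses, and the threshold $\sqrt T$ is tight. For adversarial contexts, we prove the same barrier unconditionally for algorithms given both an exact empirical risk minimization (ERM) oracle and a proper online learner. In contrast, for i.i.d. contexts and adversarial labels, an ERM oracle over group–hypothesis pairs gives regret $\tilde O(\sqrt{dT_g})$ on all groups simultaneously, where $d$ is the sum of the VC dimensions of the two classes.

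## 1 Introduction

Consider a hospital that predicts, as each patient is discharged, whether that patient will be readmitted. The best model for elderly patients may differ from the best model for diabetics, and many patients are both. On each group $g$ in a family $G$, the hospital would like to predict nearly as well as the best model for that group in a class $H$. Blum and Lykouris (2020) showed that the excess number of mistakes can be kept to about $\sqrt{T_g\log(|G||H|)}$, where $T_g$ counts the members of $g$ among the $T$ arrivals. The dependence on $T_g$ is what protects minorities. Among a million patients, a bound of $\sqrt T$ says nothing about a group of a thousand.

Acharya et al. (2024) made this guarantee efficient in $H$. They turn any efficient algorithm with low external regret into one with low groupwise regret, in time linear in $|G|$. However, the families that motivate multi-group fairness, such as all conjunctions of attributes, are exponentially large and contain many small groups.

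For such families some computational assumption on $G$ is needed. The natural one is that group–hypothesis pairs can themselves be learned efficiently. Known reductions then give regret about $\sqrt T$ on every group. Can a better reduction recover $\sqrt{T_g}$? Our main result is that it cannot.

**Theorem 1 (Informal).** *If one-way functions exist, there are $G$ and $H$ whose pairs have a polynomial-time learner with external regret $\tilde O(\sqrt{T\log|G|})$, but on which every polynomial-time predictor has regret $\Omega(T_g)$ on some group with $T_g\ge\sqrt T$. The data may be taken to be i.i.d.*

One might hope to escape by adding the other standard primitive, an ERM oracle. Against an adversary this does not help.

**Theorem 2 (Informal).** *With adversarial contexts, polynomially many calls to an exact ERM oracle and to a proper online learner for the pairs cannot prevent linear regret on a group of size $\Theta(\sqrt T)$.*

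With stochastic contexts it removes the barrier.

**Theorem 3 (Informal).** *With i.i.d. contexts from an unknown distribution and adversarial labels, polynomially many ERM calls give regret $\tilde O(\sqrt{dT_g})$ on every group simultaneously, for all $G$ and $H$ of VC dimension at most $d$.*

Together with known upper bounds, these results identify the best general guarantee in each case below. Factors polynomial in $\log|G|$, $\log|H|$ and $\log T$ are omitted.

| Resource | i.i.d. contexts | Adversarial contexts |
|---|---|---|
| Learner for $H$ and enumeration of $G$ | $\sqrt{T_g}$ (known) | $\sqrt{T_g}$ (known) |
| Learner for pairs | $\min\{T_g,\sqrt T\}$ (Theorem 1) | $\min\{T_g,\sqrt T\}$ (Theorem 1) |
| Learner and ERM oracle for pairs | $\sqrt{T_g}$ (Theorem 3) | $\min\{T_g,\sqrt T\}$ (Theorem 2) |

Both lower bounds rest on a match between two square roots. A polynomial of degree $k$ can be recovered from $m$ points once it passes through about $\sqrt{km}$ of them. This is also the external regret that a learner may incur on $m$ examples. If groups lie along graphs of polynomials, a learner can therefore afford to ignore each group until it can be decoded. A predictor that must protect small groups cannot.

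### 1.1 Related Work

Groupwise regret was introduced by Blum and Lykouris (2020), building on sleeping experts (Freund et al., 1997). Tosh and Hsu (2022) obtained size-adaptive guarantees in the batch setting. Their size-adaptive algorithm with the optimal rate, like that of Acharya et al. (2024), enumerates the groups.

Deng, Hsu and Liu (2024) avoid enumeration with an oracle over pairs. They obtain $\tilde O(\sqrt{dT/\sigma})$ regret for $\sigma$-smooth contexts. Their bounds depend on $T_g$ only for finite classes with additional structure, and they pay for that structure. For example, they lose a factor $N^{1/4}$ when a set of $N$ possible contexts is known in advance.

Buzaglo and Hazan (2026) gave an oracle-efficient algorithm with near-optimal external regret for i.i.d. contexts, and Voitovych et al. (2026) treat smooth contexts with an unknown base measure. Okoroafor (2026a) uses the former to get regret $\tilde O(\sqrt{dT})$ on every group, and notes that his general guarantee does not adapt to group size. Theorem 3 replaces $T$ by $T_g$ with the same kind of oracle. Its proof adapts the hold-out argument of Buzaglo and Hazan.

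Multi-group guarantees are closely tied to agnostic learning of the group class (Kearns et al., 2018; Hébert-Johnson et al., 2018), and online multicalibration reduces to online learning (Garg et al., 2024; Farina and Perdomo, 2026). Our lower bounds concern classes for which these learning problems are easy. Okoroafor (2026b) proves a different gap, in the dependence of multicalibration on the accuracy parameter.

Encoding a cryptographic key in examples to trade samples against time goes back to Decatur, Goldreich and Ron (1999) and Servedio (2000). Hypotheses that explain the past but reveal nothing about the future appear in the lower bound of Hazan and Koren (2016), and Blum (1994) uses a related idea. In those two works online learning itself is hard. The difficulty in Theorem 2 is to keep it easy.

## 2 Model

Let $X$ be a set of contexts, $G\subseteq\{0,1\}^X$ a family of groups, and $H\subseteq\{\pm1\}^X$ a class of hypotheses. We identify sets with their indicators. For an indexed family, $|G|$ counts indices. In each round $t=1,\dots,T$:

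1. A context $x_t$ is revealed.
2. The predictor draws $\hat y_t\in\{\pm1\}$. The adversary chooses $y_t\in\{\pm1\}$ knowing $x_t$ and the past, but not this draw.
3. The label $y_t$ is revealed.

Write $T_g=\sum_t g(x_t)$ and
$$\mathrm{Reg}(g)=\sum_t g(x_t)\mathbf 1[\hat y_t\ne y_t]-\min_{h\in H}\sum_t g(x_t)\mathbf 1[h(x_t)\neq y_t].$$
The *pair class* $G\times H$ consists of the functions $g\cdot h:X\to\{-1,0,1\}$.

**External regret learners.** Let $F$ be $G$ or $G\times H$. At step $i$, a *learner* for $F$ outputs a map $u_i$ from contexts to distributions over values. It then receives a context $x_i$ and a gain function $w_i$ on values, with $w_i(0)=0$ and $|w_i|\le1$. It has regret $\mathcal R(m)$ if, for every input sequence, every $m$ and every $f\in F$,
$$\sum_{i\le m}\Big(w_i(f(x_i))-\mathbb E_{a\sim u_i(x_i)}w_i(a)\Big)\le \mathcal R(m).$$
It is *proper* if each $u_i$ is given as a distribution over $F$. For $F=G$ we regard $u_i(x)\in[0,1]$ and $w_i\in[-1,1]$ as numbers.

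**ERM oracles.** An *ERM oracle* for $F$ takes finitely many contexts $x_i$ with real-valued gain functions $w_i$. It returns a maximizer of $\sum_i w_i(f(x_i))$ over $F$, breaking ties by a fixed rule.

In our lower bounds, $H$ consists of the two constant functions. An ERM call for $G\times H$ is then two calls for $G$. Likewise, two copies of a learner for $G$, combined by exponential weights, give a learner for $G\times H$ with $O(\sqrt m)$ additional regret.

The upper bound that we match is a standard specialists argument, used in this setting by Deng, Hsu and Liu (2024) and Okoroafor (2026a).

**Proposition 1.** *A learner for $G\times H$ with regret $\mathcal R$ gives a predictor with $\mathbb E\,\mathrm{Reg}(g)\le\min\{T_g,\mathcal R(T)\}$ for every fixed sequence and every $g$.*

*Proof.* Draw $\hat y_t$ from $u_t(x_t)$ conditioned on being nonzero, or arbitrarily if that event has probability zero. For $a=\pm1$, feed the learner $w_t(a)=\Pr[\hat y_t\ne y_t]-\mathbf 1[a\ne y_t]$. The learner's expected gain is zero in every round. The total gain of $g\cdot h$ is the predictor's expected regret to $h$ on $g$. ∎

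## 3 Hardness of Groupwise Regret via List Decoding

Throughout this section, $H$ consists of the two constant functions.

### 3.1 An Efficient Learner Does Not Suffice

Assume that there are one-way functions secure against polynomial-size circuits. Then there is a pseudorandom function family $\Psi_\sigma$ with keys $\sigma\in\{0,1\}^\lambda$ and values in $\{\pm1\}$ (Goldreich, Goldwasser and Micali, 1986; Håstad et al., 1999). This means that $\Psi_\sigma$ is computable in polynomial time, and that for uniform $\sigma$ no polynomial-size oracle circuit distinguishes it from a random function with non-negligible advantage.

Let $q$ be a power of two with $16\le q\le2^\lambda$. Put $R=256\log_2q$ and $k=\lceil\lambda/\log_2q\rceil$. The contexts are the triples $(v,z,\iota)\in\mathbb F_q\times\mathbb F_q\times[R]$. The $R$ contexts sharing a pair $(v,z)$ form a *cell*.

Read each key $\sigma$ as the coefficient list of a polynomial $P_\sigma$ over $\mathbb F_q$ of degree less than $k$. The family $G_{\lambda,q}$ consists of the $2^{\lambda+1}$ groups
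$$g_{\sigma,b}=\{x=(v,z,\iota):\ z=P_\sigma(v),\ \Psi_\sigma(x)=b\},\qquad b\in\{\pm1\}.$$

**Theorem 4.**

*(a) $G_{\lambda,q}$ has a deterministic learner with regret $O(\sqrt{\lambda m\log(2m)})$ and running time $\mathrm{poly}(\lambda,m)$, uniformly in $q$.*

*(b) Let $q$ be polynomially bounded in $\lambda$ and let $T=q^2R$. Draw $\sigma$ uniformly, draw the contexts i.i.d. uniformly, and set $y_t=\Psi_\sigma(x_t)$. For every polynomial-size predictor, the following holds with probability at least $1-3q^{-3}-\mathrm{negl}(\lambda)$. Both groups $g_{\sigma,\pm1}$ have $T_g\le2qR=O(\sqrt{T\log T})$, and one of them has*
$$\mathrm{Reg}(g)\ \ge\ qR/32\ \ge\ \max\{\sqrt T,\ T_g/64\}.$$

The proof is in Appendix C. Taking $q$ to be a sufficiently large power of $\lambda$, rounded to a power of two, gives the following.

**Corollary 1.** *Let $\alpha,\beta\ge0$ with $2\alpha+\beta<1$. If one-way functions exist, no predictor running in time $\mathrm{poly}(\lambda,T)$ guarantees $\mathbb E\,\mathrm{Reg}(g)\le\mathrm{poly}(\lambda)\,T^\alpha T_g^\beta$ for all $q$, all sequences and all $g\in G_{\lambda,q}$.*

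**Comparison with Acharya et al. (2024).** On $G_{\lambda,q}$, their algorithm has regret $\tilde O(\sqrt{\lambda T_g})$ and runs in time $|G|\cdot\mathrm{poly}(\lambda,T)$. Our proof turns a predictor into a distinguisher with only $\mathrm{poly}(T)$ additional work. If $\Psi$ has exponential security, then time $|G|^{\Omega(1)}$ is necessary for this regret.

### 3.2 Adding an ERM Oracle Does Not Suffice

We now give the predictor three oracles:

- a membership oracle, which evaluates a group on a context, given the group's index;
- an exact ERM oracle for $G$;
- a deterministic proper learner for $G$, which takes any input history and returns its next output.

In particular, the predictor may copy the learner, rewind it and feed it invented data. Its *query cost* is the total number of contexts and indices in its calls. All other computation is free.

**Theorem 5.** *Let $n=2^k\ge8$, $T=n^2$ and $r\ge4$. There is a distribution over instances, each consisting of a family $G$, the three oracles, a sequence of $T$ labeled contexts and two groups $g_+,g_-\in G$, such that:*

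1. *$|G|\le2^d$ with $d=O(r\log^2T)$, and $T_g\le\sqrt T$ for every group.*
2. *The proper learner has regret $O(\sqrt{dm}\,\log(Tm))$ for every $m$.*
3. *Every predictor with query cost at most $n^{r-3}$ has*
$$\mathbb E[\mathrm{Reg}(g_+)+\mathrm{Reg}(g_-)]\ge\sqrt T/2-1.$$

The query bound is $2^{\Omega(d/\log T)}$. It is already superpolynomial in $T$ for $r=k$, where $d=O(\log^3T)$ and enumeration achieves regret $\tilde O(T^{1/4})$.

The proof is in Appendix D. Contexts arrive in layers, and groups are subsets of paths through the layers. Each dyadic interval of layers has a secret password. Paths built from every candidate password are present while the interval lasts, but only those with the correct password continue past its end. The ERM oracle therefore cannot tell which paths will continue. The learner reveals an interval's future labels only when its input concentrates on a path with the correct password. This is enough for low external regret, because each path splits into $O(\log T)$ such pieces.

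## 4 Groupwise Regret Minimization via Penalized Leaders

Let $F=(G\times H)\cup\{0\}$. An ERM oracle for $G\times H$ gives one for $F$ by comparing its answer with the zero function.

Algorithm 1 looks for a pair that has beaten the predictor. It charges each pair $\eta$ for every past member of its group, so that large groups do not win on noise alone.

> **Algorithm 1: Penalized perturbed leaders**
>
> **Parameters:** horizon $T\ge2$ and rates $\eta\in\{2^{-1},\dots,2^{-J}\}$, where $J=\lceil\log_2T\rceil$.
>
> For $t=1,\dots,T$, observe $x_t$ and do the following.
>
> 1. **Sampling step.** Run up to $T$ independent trials. In each trial, draw a rate $\eta$ with probability proportional to $\eta$. Draw independent standard Gumbel variables $\xi_{s,a}$, shifted to have mean zero, for $s<t$ and $a\in\{-1,0,1\}$. Call the oracle to find $\hat f\in F$ maximizing
> $$Z^\eta_{t-1}(f)=\sum_{s<t}\Big(\rho_s(f(x_s))-\eta|f(x_s)|+\xi_{s,f(x_s)}\Big).$$
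> 2. **Prediction step.** Predict the first nonzero value $\hat f(x_t)$ found, or $+1$ if there is none.
> 3. **Update step.** Set $\rho_t(0)=0$ and $\rho_t(a)=\mathbf 1[\hat y_t\ne y_t]-\mathbf 1[a\ne y_t]$ for $a=\pm1$.

**Theorem 6.** *Let $d=\max\{1,\mathrm{VC}(G)+\mathrm{VC}(H)\}$. Suppose that the contexts are i.i.d. from an unknown distribution and the labels are chosen by an adaptive adversary. Algorithm 1 makes at most $T$ ERM calls per round. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(g)=O\Big(\sqrt{d\,T_g}\,\log^{7/2}(4T/\delta)\Big)\qquad\text{simultaneously for all }g\in G.$$

The proof is in Appendix E. We make the usual measurability assumptions for infinite classes. The rate is optimal up to logarithmic factors, already for a single group.

**Comparison with Okoroafor (2026a).** That work applies the argument of Proposition 1 to a perturbed-leader algorithm and uses only its external regret bound. Theorem 4 shows that such a bound alone cannot yield $\sqrt{T_g}$. We prove instead that the leader's instability at a fresh context is controlled by the probability that its group contains that context. The penalty $\eta$ then pays for the instability.

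## 5 Applications of the Lower Bound

### 5.1 Groups of Every Size

Add two contexts $*_{+1}$ and $*_{-1}$ to the construction of Theorem 4, and put $*_b$ in every group $g_{\sigma,b}$. Part (a) still holds, with $p=2$ in Lemma 1 below. For any $m\le T$, append $m$ copies of each example $(*_b,b)$ to the hard sequence. The horizon at most triples, each of the two hard groups gains $m$ members, and neither regret decreases.

Thus regret $\Omega(\sqrt T)$ can be forced on larger groups too. Appending contexts that lie in no group handles groups smaller than $\sqrt T$. So the bound $\min\{T_g,\sqrt T\}$ from Proposition 1 has the right dependence on $T_g$ throughout its range.

### 5.2 Regression, Multiaccuracy and Multicalibration

Suppose that predictions are real numbers $p_t\in[-1,1]$, and apply Theorem 4 or 5 to their signs. The label is constant on each hard group. Each sign mistake on that group therefore contributes at least $1$ to each of
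$$\sum_tg(x_t)(y_t-p_t)^2\qquad\text{and}\qquad\Big|\sum_tg(x_t)(y_t-p_t)\Big|.$$
The first quantity is the squared-loss regret against any class containing the constants $\pm1$, such as affine functions. The second is the multiaccuracy error on $g$, which is at most its $\ell_1$ calibration error. Both lower bounds therefore hold for all three objectives.

### 5.3 Batch Learning

With enumeration, $\tilde O(\log|G|/\gamma)$ samples give small constant excess error against two hypotheses on every group of mass at least $\gamma$ (Tosh and Hsu, 2022). Efficient algorithms can need $\Omega(1/\gamma^2)$ samples, even when $G$ is efficiently learnable.

**Corollary 2.** *In the setting of Theorem 4(b), let $q\to\infty$. With probability $1-o(1)$, both groups $g_{\sigma,\pm1}$ have mass at least $1/(4q)$. Every efficient classifier trained efficiently on $q^2$ samples has expected error at least $1/8-o(1)$ conditional on their union, although a constant hypothesis is perfect on each.*

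The proof is at the end of Appendix C.

## References

- K. Acharya, E. R. Arunachaleswaran, S. Kannan, A. Roth and J. Ziani. Oracle efficient algorithms for groupwise regret. ICLR, 2024. arXiv:2310.04652.
- A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. SIAM J. Comput., 1994.
- A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS, 2020.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.
- G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
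- S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. SIAM J. Comput., 1999.
- S. Deng, D. Hsu and J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. NeurIPS, 2024.
- G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.
- Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. STOC, 1997.
- S. Garg, C. Jung, O. Reingold and A. Roth. Oracle efficient online multicalibration and omniprediction. SODA, 2024.
- O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. J. ACM, 1986.
- V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans. Inf. Theory, 1999.
- J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
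- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.
- E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
- M. Kearns, S. Neel, A. Roth and Z. S. Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. ICML, 2018.
- R. Koetter and A. Vardy. Algebraic soft-decision decoding of Reed–Solomon codes. IEEE Trans. Inf. Theory, 2003.
- W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.
- P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026a.
- P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026b.
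- R. Servedio. Computational sample complexity and attribute-efficient learning. J. Comput. Syst. Sci., 2000.
- C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.
- S. Voitovych, A. Block, A. Rakhlin and A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.

## A Organization

Appendix B turns a list decoder into an online learner. Appendices C and D use this to prove Theorems 4 and 5. Appendix E proves Theorem 6 and can be read on its own.

## B From List Decoding to External Regret

Consider a game of $M$ steps on a finite set $X$. In step $i$, an algorithm outputs $u_i:X\to[0,\infty)$ and receives $w_i\in\mathbb R^X$ with $\|w_i\|_1\le1$. Then some subsets of $X$ are *announced*. Write
$$w_i(S)=\sum_{x\in S}w_i(x),\qquad A_i(x)=\sum_{j\le i}|w_j(x)|.$$
Given a threshold $\theta\ge 0$, call $S$ *heavy* after step $i$ if $\sum_{x\in S}\sqrt{A_i(x)}>\theta$.

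**Lemma 1.** *Suppose that every group is a disjoint union of at most $p$ sets from a family of "pieces", and that at most $N$ sets are ever announced. Suppose also that, by the end of each step $i$, every heavy piece and every singleton $\{x\}$ with $A_i(x)>0$ has been announced. Let $\Lambda=\ln(3NM^3)$.*

*There is a deterministic algorithm, whose outputs are nonnegative combinations of previously announced sets, such that for all groups $g$ and all $m\le M$,*
$$\sum_{i\le m}\langle w_i,g-u_i\rangle\le5p\,(\theta+\sqrt M)\sqrt\Lambda .$$
*It uses $\mathrm{poly}(M,N)$ arithmetic operations and evaluations of $w_i$ on announced sets.*

*Proof.* We use a betting strategy in the style of Cesa-Bianchi, Mansour and Stoltz (2007) and Cutkosky and Orabona (2018).

When $S$ is first announced, open an account for every stopping step $e\in[M]$ and every rate $\eta\in\{\frac12,\frac13,\dots,\frac1{M+1}\}$. Each account starts with wealth $1/(NM^2)$. In each later step $i\le e$, an account with wealth $U$ contributes $\eta U\mathbf 1_S$ to $u_i$, and its wealth becomes $U(1+\eta w_i(S))$. Wealth stays positive, and the total initial wealth is at most $1$. Hence
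$$\sum_{i\le m}\langle w_i,u_i\rangle\ge(\text{total wealth after step }m)-1.\tag{1}$$

Fix $S$ and $e\le m$. Let $Z$ and $V$ be the sums of $w_i(S)$ and $|w_i(S)|$ over the steps $i\le e$ that follow the announcement of $S$. We claim that some account of $S$ has final wealth
$$U\ge Z-3\sqrt{\Lambda V}.\tag{2}$$
If $V\le\Lambda$, the right side is nonpositive. Otherwise take $1/\eta=\lceil\sqrt{V/\Lambda}\rceil$, which lies in $[2,M+1]$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$,
$$U\ge\eta^{-1}\ln(\eta U)\ge Z-\eta V-\Lambda/\eta\ge Z-3\sqrt{\Lambda V}.$$

Now fix a nonempty piece $S$ of $g$. Let $\tau$ be the step in which $S$ is first announced, or $m$ if it has not been announced by then. Then $S$ is not heavy after step $\tau-1$. Split $\sum_{i\le m}w_i(S)$ into three parts.

- *Steps before $\tau$.* Take $x\in S$ with $A_{\tau-1}(x)>0$. The first nonzero $w_i(x)$ is at most $\min\{1,A_{\tau-1}(x)\}\le\sqrt{A_{\tau-1}(x)}$. By (2), the remaining ones sum to at most the wealth of an account of $\{x\}$ plus $3\sqrt{\Lambda A_{\tau-1}(x)}$. Summing over $x$, the excess over these wealths is at most $4\theta\sqrt\Lambda$.
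- *Step $\tau$.* This contributes at most $1$.
- *Steps after $\tau$, if any.* By (2), these contribute at most the wealth of an account of $S$ plus $3\sqrt{\Lambda M}$.

No account is used twice. The pieces are disjoint, and if $S=\{x\}$ then $A_{\tau-1}(x)=0$. Summing over pieces and applying (1) proves the lemma. ∎

Below we restart this algorithm with $M=1,2,4,\dots$. This gives bounds for every $m$ at the cost of a constant factor.

## C Proof of Theorem 4

We use weighted Reed–Solomon list decoding in the following form.

**Fact** (Guruswami and Sudan, 1999; Koetter and Vardy, 2003). *Let $q$ be a power of two and $k\ge1$. Let $\omega$ be nonnegative integer weights on $\mathbb F_q^2$, given by their support, and let $\Omega=\sum\omega^2$. In deterministic time $\mathrm{poly}(k,\Omega,\log q)$ one can output a list of at most $\sqrt{2\Omega/k}$ polynomials that contains every $P$ of degree at most $k$ with $\sum_v\omega(v,P(v))>\sqrt{2k\Omega}$.*

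**Part (a).** Apply Lemma 1 with the groups themselves as pieces, $p=1$ and $\theta=\sqrt{8kRM}$. The learner outputs $\min\{u_i,1\}$.

On input $(x_i,w_i)$, the learner passes the vector $w_i\mathbf 1_{\{x_i\}}$ to the lemma, unless $u_i(x_i)>1$ and $w_i>0$, in which case it passes $0$. In every case, $w_i\big(g(x_i)-\min\{u_i(x_i),1\}\big)$ is at most the corresponding term in the lemma.

It remains to make the announcements. Singletons are announced as their contexts appear. Let $n_i(v,z)$ count the steps up to $i$ whose context lies in cell $(v,z)$, and put $\omega=\lceil\sqrt{n_i}\rceil$, so that $\Omega\le4M$. By Cauchy–Schwarz within each cell,
$$\sum_{x\in g_{\sigma,b}}\sqrt{A_i(x)}\le\sqrt R\,\sum_v\omega(v,P_\sigma(v)).$$
If $g_{\sigma,b}$ is heavy, the last sum exceeds $\sqrt{8kM}\ge\sqrt{2k\Omega}$, so the decoder lists $P_\sigma$. After each step we run the decoder and announce both groups of every listed key.

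At most $N=7M^2$ sets are announced, and membership in each is decidable in polynomial time. Since $kR\le512\lambda$, Lemma 1 gives regret $O(\sqrt{\lambda M\log(2M)})$.

**Part (b).** Call a run *balanced* if every cell receives at most $2R$ rounds and at least $R/16$ mistakes. This event can be checked efficiently without knowing $\sigma$.

First suppose that the labels come from a uniformly random function, and fix a cell. Its number of visits is binomial with mean $R$. By Chernoff's bound, it lies in $[R/2,2R]$ except with probability $2e^{-R/8}$.

At each of the first $R/2$ visits, conditional on the past, the context is new with probability at least $\frac12$. A new context has an independent uniform label. So each such visit is a mistake with conditional probability at least $\frac14$. If we count visits that never occur as mistakes, the count stochastically dominates $\mathrm{Bin}(R/2,\frac14)$. It is therefore below $R/16$ with probability at most $e^{-R/64}$.

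A union bound over cells shows that the run is balanced except with probability $3q^2e^{-R/64}\le3q^{-3}$. By pseudorandomness, the same holds for the labels $\Psi_\sigma$, up to a negligible term.

The groups $g_{\sigma,+1}$ and $g_{\sigma,-1}$ partition the $q$ cells on the graph of $P_\sigma$. In a balanced run, together they receive at most $2qR$ rounds and at least $qR/16$ mistakes. The constant $b$ makes no mistakes on $g_{\sigma,b}$, so one of the two groups has regret at least $qR/32$. Finally, $qR=\sqrt{TR}$ and $R\ge1024$. ∎

**Proof of Corollary 2.** Consider the test that trains the classifier and evaluates it once on every context. It accepts if every cell contains at least $R/8$ errors and at least $R/4$ contexts of each label.

Suppose the labels are random and fix a cell. Except with probability at most $1/(R/2)!$, at least $R/2$ of its contexts are absent from the sample. The errors on those contexts are independent fair bits. By Hoeffding's inequality, the cell fails the test with probability $O(e^{-R/16})$.

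So the test accepts with probability $1-o(1)$. By pseudorandomness it does so for $\Psi_\sigma$ as well. Summing over the $q$ cells on the graph of $P_\sigma$ gives both claims. ∎

## D Proof of Theorem 5

### D.1 The instance

Identify the *layers* $0,\dots,n-1$ with the elements of $\mathbb F_n$ by a fixed bijection. For $0\le j\le k$, let $I_j(s)$ be the dyadic interval of $2^j$ layers that contains $s$.

A *password* is a polynomial over $\mathbb F_n$ of degree less than $r$. There are $W=n^r$ passwords. For a tuple $c=(c_0,\dots,c_k)$ of passwords, put
$$P_c(v)=\sum_{j=0}^kv^{jr}c_j(v).$$
Distinct tuples give distinct polynomials, each of degree less than $D=(k+1)r$.

Draw the following independently and uniformly:

- a password $a_I$ for each dyadic interval $I$;
- a token $\tau_s\in[W]$ for each layer $s$;
- a label $y(s,z)\in\{\pm1\}$ for each point of $\mathbb F_n^2$.

A context is a triple $(s,z,\tau)$. It is *valid* if $\tau=\tau_s$, and we then identify it with the point $(s,z)$. Invalid contexts lie in no group. The sequence presents the $n^2$ valid contexts with their labels, layer by layer in a fixed order.

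For a layer $t$ and a tuple $c$, the *path* $\Gamma_{t,c}$ has one point $(s,P_{c'}(s))$ in each layer $s\le t$, where
$$c'_j=\begin{cases}c_j&\text{if }t\in I_j(s),\\ a_{I_j(s)}&\text{otherwise.}\end{cases}$$

Groups have indices $(t,c,b,e,\tau)$ with $b\in\{\pm1\}$, $e\in\{0,1\}$ and $\tau\in[W]$. If $\tau\ne\tau_t$, the group is empty. Otherwise it consists of the points of $\Gamma_{t,c}$ in layers below $t$ that have label $b$, together with the point in layer $t$ if $e=1$.

There are $2^d$ indices, where $d=2+k(1+D+r)=O(rk^2)$. Every group has at most $n$ points. This proves item 1.

Let $G_{\le t}$ consist of the groups whose index has a correct token and last layer at most $t$. It contains the empty group. Let $g_+$ and $g_-$ be the two label classes of the path $\Gamma_{n-1,0}$. Both belong to $G$, for suitable values of $e$.

**Truncation.** *The restriction of any group to the layers up to $t$ belongs to $G_{\le t}$.*

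To see this, take $t'>t$. Define $c^*_j=c_j$ if $t'\in I_j(t)$, and $c^*_j=a_{I_j(t)}$ otherwise. For $s\le t$, either $I_j(s)=I_j(t)$, or $I_j(s)$ contains neither $t$ nor $t'$. In both cases $\Gamma_{t',c}$ and $\Gamma_{t,c^*}$ use the same $j$-th password in layer $s$. So the two paths agree up to layer $t$. Choose $e$ to match the group's membership in layer $t$.

**Segments.** Let $B$ be a dyadic interval of length $2^j$. For passwords $(c_j,\dots,c_k)$, the corresponding *segment over $B$* has the point $(s,P_{c'}(s))$ in each layer $s\in B$, where $c'_i=c_i$ for $i\ge j$ and $c'_i=a_{I_i(s)}$ for $i<j$. The segment is *genuine* if $c_j=a_B$. The indexed family of all segments over $B$ does not depend on $a_B$.

The interval $[0,t)$ is the disjoint union of at most $k$ dyadic intervals, each the left sibling of an interval containing $t$. Over each of them, $\Gamma_{t,c}$ is a genuine segment. Define the *pieces* to be the singletons and the label classes of genuine segments. Then every group is a disjoint union of at most $k+1$ pieces.

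We need the usual second-moment proof of the Johnson bound.

**Lemma 2.** *Let $A\ge0$ satisfy $\sum_xA(x)\le M$. For each $B$, at most $n$ tuples $(c_j,\dots,c_k)$ give a segment $\Sigma$ over $B$ with $\sum_{x\in\Sigma}\sqrt{A(x)}>\sqrt{2DM}$.*

*Proof.* The heights of the segments of two distinct tuples differ by a nonzero polynomial in $s$ of degree less than $D$. So the segments share fewer than $D$ points. If $\ell\ge1$ tuples qualify, Cauchy–Schwarz gives
$$2\ell^2DM<\Big\langle\sum\mathbf 1_\Sigma,\sqrt A\Big\rangle^2\le M(\ell n+\ell^2D).$$
Hence $\ell D<n$. ∎

### D.2 The oracles

**ERM.** Let $t$ be the highest layer of a valid context in the call, or $0$ if there is none. Return the first maximizer in $G_{\le t}$. By truncation, it is a maximizer over all of $G$.

**Learner.** Run Lemma 1 on the valid contexts with $\theta=\sqrt{2DM}$. Announce each singleton of positive mass, and both label classes of each heavy genuine segment. Heavy sets stay heavy, so by Lemma 2 at most $N=5n^2$ sets are announced.

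To make the learner proper, we use the projection reduction of Cutkosky and Orabona (2018), confined to the layers already in use. Let $t_i$ be the highest layer meeting the support of $u_i$, or $0$ if $u_i=0$. Output a distribution over $G_{\le t_i}$ whose mean $\bar u_i$ minimizes $\epsilon_i=\|\bar u_i-u_i\|_\infty$.

By the minimax theorem there is a vector $v_i$, supported on layers up to $t_i$, with $\|v_i\|_1\le1$ and
$$\langle v_i,g-u_i\rangle\ge\epsilon_i\qquad\text{for all }g\in G_{\le t_i}.$$
By truncation, this inequality holds for all $g\in G$. Choose the distribution and $v_i$ by fixed rules that depend only on $u_i$ and $G_{\le t_i}$.

Regard the $i$-th input as a vector $w_i$ supported on its context, or as $0$ if the context is invalid. Pass $(w_i+v_i)/2$ to Lemma 1. For every $g\in G$,
$$\langle w_i,g-\bar u_i\rangle\le\langle w_i,g-u_i\rangle+\epsilon_i\le\langle w_i+v_i,g-u_i\rangle.$$
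The regret is therefore $O(k\sqrt{DM\log(nM)})$. Since $kD\le d$, this is $O(\sqrt{dM}\log(TM))$, which proves item 2.

### D.3 The lower bound

*Phase $t$* starts when the first context of layer $t$ arrives and ends when the next layer starts. Calls made before the first round belong to phase $0$. Let $\mathcal P_t$ consist of the tokens of layers up to $t$, the labels of layers below $t$, and the passwords of intervals contained in $[0,t)$. Then $\mathcal P_t$ determines $G_{\le t}$.

Define a *simulated run* with the same instance and the same coins, but with modified oracles. In phase $t$, they treat every token for a layer above $t$ as incorrect, and the learner announces segments only over intervals contained in $[0,t)$. We enforce the query budget $Q=n^{r-3}$ in this run as well.

By induction on $i$, all vectors $u_i,v_i,w_i$ in a simulated call during phase $t$ are supported on layers up to $t$. Hence every simulated answer is a function of the call and $\mathcal P_t$. This has two consequences.

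1. Through the end of phase $t$, the simulated run does not depend on later tokens or on the passwords of intervals containing $t$.
2. Conditional on all passwords, each simulated prediction is independent of the label being predicted.

Call the simulated run *bad* if, in some phase $t$, either

- (i) a call contains a context or index for a layer $s>t$ with the correct token $\tau_s$; or
- (ii) at some step of a call to the learner, a genuine segment over an interval containing $t$ is heavy.

If the simulated run is not bad, the real run coincides with it. This follows by induction over the calls and over the steps within each call. Excluding (i), validity is judged correctly. Excluding (ii), the announcements agree, because segments over intervals above $t$ have zero mass.

By consequence 1, each context or index in a call causes (i) with probability at most $1/W$.

For (ii), fix a phase $t$ and an interval $B=I_j(t)$, and condition on all randomness except $a_B$. This fixes the simulated run through phase $t$, and it fixes the family of segments over $B$. At each learner step, Lemma 2 leaves at most $n$ values of $a_B$ for which a genuine segment is heavy. So each step causes (ii) for $B$ with probability at most $n/W$.

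There are $k+1$ intervals containing $t$, and at most $Q$ learner steps over all phases. Therefore
$$\Pr[\text{bad}]\le\frac{Q\,(1+(k+1)n)}{W}\le\frac{Qn^2}{W}=\frac1n.$$

The path $\Gamma_{n-1,0}$ has $n$ points and depends only on the passwords. By consequence 2, the simulated run makes $n/2$ mistakes on it in expectation. The real run thus makes at least $n/2-1$. Since $g_+$ and $g_-$ partition this path and each has a constant label, the number of mistakes equals $\mathrm{Reg}(g_+)+\mathrm{Reg}(g_-)$. This proves item 3. ∎

## E Proof of Theorem 6

Let $\mu$ be the context distribution and let $L=\ln(4T/\delta)$. The letter $C$ denotes absolute constants that may change from line to line.

### E.1 Standard facts

On $n\le2T$ points, $F$ has at most $e^{CdL}$ restrictions, by the Sauer–Shelah lemma. By Haussler (1995), there is a fixed set $\mathcal N\subseteq F$ with $|\mathcal N|\le e^{CdL}$ such that every $f\in F$ has $\mu(f\ne f_0)\le1/T$ for some $f_0\in\mathcal N$.

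By the relative VC inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability at least $1-\delta/4$,
$$\#\{s\le n:f(x_s)\ne f'(x_s)\}\le2n\,\mu(f\ne f')+CdL\quad\text{for all }n\le T\text{ and }f,f'\in F.\tag{3}$$

Let $\xi_a$ be independent centered Gumbel variables, and let $M_a\in[-\infty,\infty)$ be not all infinite. Then
$$\mathbb E\max_a(M_a+\xi_a)=\ln\sum_ae^{M_a},$$
and the maximizer is $a$ with probability proportional to $e^{M_a}$. For $a\neq a'$ and $0<\kappa\le\frac12$,
$$\mathbb E\,e^{\kappa(\xi_a-\xi_{a'})}=\frac{\pi\kappa}{\sin\pi\kappa}\le e^{2\kappa^2}.$$

### E.2 The potential

Fix a rate $\eta$ and suppress it from the notation. Write $\mathbb E_\xi$ for expectation over a fresh copy of the noise, with the history held fixed. Put
$$\Phi_t=\mathbb E_\xi\max_{f\in F}Z_t(f).$$
Then $\Phi_0=0$. The noise is centered and $0\in F$, so
$$\Phi_T\ge\max\{0,\ \mathrm{Reg}(g)-\eta T_g\}\qquad\text{for all }g\in G.\tag{4}$$

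In round $t$, let $\hat f$ be the oracle's maximizer of $Z_{t-1}$. Define the *gap* at $x$ by
$$\Delta(x)=Z_{t-1}(\hat f)-\max_{f:\,f(x)\ne\hat f(x)}Z_{t-1}(f)\in[0,\infty].$$
Put $e_t(x)=\mathbb E_\xi\,e^{-\Delta(x)}$ and $m_t(x)=\Pr_\xi[\hat f(x)\ne0]$. Both functions are determined before $x_t$ arrives. Let $\bar e_t$ and $\bar m_t$ be their means under $\mu$.

Let $M_a$ be the maximum of $Z_{t-1}(f)$ subject to $f(x_t)=a$, and let $u(a)=\rho_t(a)-\eta|a|$. Any two values of $u$ differ by at most $3/2$. With $\hat a=\hat f(x_t)$, averaging $\max_fZ_t(f)$ over the round-$t$ noise gives
$$\ln\sum_ae^{M_a+u(a)}\le M_{\hat a}+u(\hat a)+2e^{3/2}e^{-\Delta(x_t)}.$$
Averaging over the remaining noise,
$$\Phi_t-\Phi_{t-1}\le\mathbb E_\xi\,\rho_t(\hat f(x_t))-\eta\,m_t(x_t)+9\,e_t(x_t).\tag{5}$$

### E.3 The penalty pays for instability

**Lemma 3.** *With probability at least $1-\delta/2$, for all rates $\eta$ and all $2\le t\le T$,*
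$$\bar e_t\le\frac\eta{72}\,\bar m_t+\frac{CdL^5}{\eta\,(t-1)}.$$

*Proof.* Let $n=t-1$ and $Z=Z_n$. For an integer $1\le j\le\lceil\ln T\rceil$, define
$$F_j=\{f\in F:Z(f)\ge Z(\hat f)-j\},\qquad K_j=\#\{s\le n:\Delta(x_s)\le j\}.$$
For $F'\subseteq F$, let $\mathrm{DIS}(F')$ be the set of contexts on which two members of $F'$ differ. Then $\mathrm{DIS}(F_j)=\{x:\Delta(x)\le j\}$.

As in Buzaglo and Hazan (2026), we bound this region first on the sample and then under $\mu$.

*Step 1: the sample.* Fix the history, an index $s\le n$, and all noise except $\xi_{s,\cdot}$. Let $\nu$ be the conditional law of $\hat f(x_s)$, and let $\nu^*$ be its largest probability. By the Gumbel identities, the conditional mean of $\xi_{s,\hat f(x_s)}$ equals the entropy of $\nu$, which is at least $1-\nu^*$.

The most likely value wins by more than $j$ with probability
$$\frac{\nu^*e^{-j}}{\nu^*e^{-j}+1-\nu^*}\ge1-e^j(1-\nu^*).$$
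Summing over $s$ gives
$$\mathbb E_\xi K_j\le e^j\,\Xi,\qquad\text{where }\ \Xi=\mathbb E_\xi\sum_{s\le n}\xi_{s,\hat f(x_s)}.\tag{6}$$

Subtracting $\sum_s\xi_{s,0}$ does not change $\Xi$, and it removes every term with $\hat f(x_s)=0$. For each fixed $f$ and $0<\kappa\le\frac12$,
$$\mathbb E_\xi\exp\Big(\kappa\sum_s(\xi_{s,f(x_s)}-\xi_{s,0})-2\kappa^2\sum_s|f(x_s)|\Big)\le1.$$
Sum this over the at most $e^{CdL}$ restrictions of $F$ and apply Jensen's inequality. On the event (3), used with $f'=0$, we get
$$\Xi\le2\kappa\,\mathbb E_\xi\sum_s|\hat f(x_s)|+\frac{CdL}\kappa\le4\kappa n\,\bar m_t+\frac{CdL}{\kappa}.\tag{7}$$

*Step 2: the population.* This step adapts the hold-out argument of Buzaglo and Hazan to three-valued functions.

A *description* $\beta$ consists of a function $f_0\in\mathcal N$, a set $B\subseteq[n]$, and, for each $s\in B$, a value $a_s\in\{-1,0,1\}$ and one of the four possible functions $\rho_s$. There are at most $|\mathcal N|(12n)^b$ descriptions with $|B|=b$.

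Given $\beta$, put $w_s(a)=\rho_s(a)-\eta|a|+\xi_{s,a}$ for $s\in B$. Define
$$P=\{s\in[n]\setminus B:\ \xi_{s,a}\ge\xi_{s,f_0(x_s)}+2\text{ for both }a\ne f_0(x_s)\}.$$
Let $F^\beta$ be the set of $f\in F$ such that
$$f(x_s)=f_0(x_s)\ \text{ for all }s\in[n]\setminus(B\cup P),\qquad\sum_{s\in B}w_s(f(x_s))\ge\sum_{s\in B}w_s(a_s)-j.$$

Fix $\beta$, and consider the randomness of both the contexts and the noise. The three noise variables at an index are exchangeable. So each $s\notin B$ belongs to $P$ independently, with an absolute probability $p_0>0$, and $P$ is independent of the contexts and of the noise on $B$.

The set $F^\beta$ is determined by $P$, the contexts outside $P$, and the noise on $B$. Conditional on these, the contexts indexed by $P$ are still i.i.d. from $\mu$. Hence, for $0<\varepsilon<1$,
$$\Pr\big[\mu(\mathrm{DIS}(F^\beta))>\varepsilon\ \text{ and }\ x_s\notin\mathrm{DIS}(F^\beta)\text{ for all }s\in P\big]\le(1-p_0\varepsilon)^{n-|B|}.\tag{8}$$

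Take $\varepsilon=CL(|B|+d)/n$ with $C$ large. The event in (8) is empty if $\varepsilon\ge1$, and otherwise $|B|\le n/2$. A union bound shows that it occurs for some description with probability at most $e^{-5L}$. Call this a *failure*.

There are at most $T^3$ triples $(n,\eta,j)$. By Markov's inequality, with probability at least $1-T^4e^{-5L}\ge1-\delta/4$ over the contexts, every triple has failure probability at most $1/T$ over the noise. Assume this event and (3).

Now use the following description. Let $f_0\in\mathcal N$ be within $1/T$ of $\hat f$, and put
$$B=\{s\le n:\ \Delta(x_s)\le j\ \text{ or }\ f_0(x_s)\ne\hat f(x_s)\}.$$
For $s\in B$, take $a_s=\hat f(x_s)$ and the true $\rho_s$. By (3), $|B|\le K_j+CdL$.

We claim that $F^\beta=F_j$. Every $f\in F_j$ agrees with $\hat f$ and $f_0$ at the indices outside $B$, so it lies in $F^\beta$. Conversely, let $f\in F^\beta$. Relative to $\hat f$, it loses at most $j$ on $B$ and nothing outside $B\cup P$. At an index of $P$ where it differs from $\hat f$, it gains at least $2$ in noise and loses at most $3/2$ otherwise. So $f\in F_j$.

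Since $P$ is disjoint from $B$, no context indexed by $P$ lies in $\mathrm{DIS}(F^\beta)$. Unless there is a failure, it follows that
$$\mu\{x:\Delta(x)\le j\}\le CL(K_j+dL)/n.\tag{9}$$

*Step 3: combining the bounds.* We have
$$e^{-\Delta}\le\frac1T+\sum_{j=1}^{\lceil\ln T\rceil}e^{1-j}\mathbf 1[\Delta\le j].$$
By (6) and (9), and since each failure has probability at most $1/T$,
$$\bar e_t\le C_1L^2(\Xi+d)/n$$
for an absolute constant $C_1\ge1$. Apply (7) with $\kappa=\eta/(288\,C_1L^2)$. ∎

### E.4 Summing over rounds and rates

Let $X_t\in[0,1]$ be adapted random variables with conditional means $\bar X_t$. Conditionally on the past, $\mathbb E e^{X_t}\le e^{2\bar X_t}$ and $\mathbb Ee^{-X_t}\le e^{-\bar X_t/2}$. Markov's inequality and a union bound therefore show that, with probability at least $1-\delta/4$, every rate satisfies
$$\sum_te_t(x_t)\le2\sum_t\bar e_t+CL,\qquad\sum_t\bar m_t\le2\sum_tm_t(x_t)+CL.$$
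Together with Lemma 3 and $\bar e_1\le1$, these give
$$9\sum_te_t(x_t)\le\frac\eta2\sum_tm_t(x_t)+\frac{CdL^6}\eta.$$

We combine the rates by weighting each potential by $\eta$, as in Squint (Koolen and van Erven, 2015). Restoring the superscripts and summing (5),
$$\sum_\eta\eta\,\Phi^\eta_T\le\sum_t\Big(Y_t-\frac12\sum_\eta\eta^2m^\eta_t(x_t)\Big)+CdL^7,\qquad Y_t=\sum_\eta\eta\,\mathbb E_\xi\,\rho_t(\hat f^\eta(x_t)).\tag{10}$$

Put $\omega_t=\sum_\eta\eta\,m_t^\eta(x_t)\le1$. Since $\sum_\eta\eta\le1$, each trial of Algorithm 1 returns a nonzero value with probability at least $\omega_t$. Let $p_t$ be the probability that a trial returns $-y_t$, given that it returns a nonzero value, with $p_t=0$ if $\omega_t=0$. Then
$$Y_t=\omega_t\big(\mathbf 1[\hat y_t\ne y_t]-p_t\big).$$

Conditional on the past, $x_t$ and $y_t$, the prediction is wrong with probability at most $p_t+(1-\omega_t)^T$. So the conditional mean of $Y_t$ is at most $\omega_t(1-\omega_t)^T\le1/T$. Also, $Y_t$ lies in an interval of length $\omega_t$. Hoeffding's lemma with parameter $4/J$ and Markov's inequality give, with probability at least $1-\delta/4$,
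$$\sum_tY_t\le1+\frac1{2J}\sum_t\omega_t^2+\frac J4\ln\frac4\delta.$$

By Cauchy–Schwarz and $m_t^\eta\le1$, we have $\omega_t^2\le J\sum_\eta\eta^2m_t^\eta(x_t)$. Substituting into (10) shows that, with probability at least $1-\delta$,
$$\sum_\eta\eta\,\Phi_T^\eta\le A,\qquad\text{where }A=CdL^7\ge1.$$

By (4), every term of this sum is nonnegative, and therefore
$$\mathrm{Reg}(g)\le\eta T_g+A/\eta\qquad\text{for every group }g\text{ and every rate }\eta.$$
If $T_g\le4A$, then $\mathrm{Reg}(g)\le T_g\le2\sqrt{AT_g}$. Otherwise some rate is within a factor of two of $\sqrt{A/T_g}$, and it gives $\mathrm{Reg}(g)\le3\sqrt{AT_g}$. ∎
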